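\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wg}{\operatorname{Wg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\B}{\mathcal{B}}

\title{Singular Values and Sharp Schatten Exponents\\ for Asymptotic Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their work on Information-Plus-Noise matrices, Ryan and Debbah extended asymptotic freeness from a Haar unitary matrix to matrices which are bounded only in normalized Schatten $p$-norms. We find the exact limits of this extension. For an alternating word with $l\geq 2$ traceless matrices, their $O(n^{-2})$ mean square estimate holds exactly when $p\geq 2$, and almost sure convergence holds exactly when $p>2l/(l+2)$. Convergence is uniform over the normalized polynomials of every independent matrix exactly when $p>l$, and of every independent normal matrix exactly when $p>\max(\lfloor l/2\rfloor,(l+1)/3)$. We also characterize Gaussian fluctuations. The basis is a closed formula, in the singular values alone, for the $L^q$-norms ($q\geq2$) of the trace of a cyclically reduced word in Haar unitary and deterministic matrices. It holds up to constants depending only on the length of the word, and includes a converse to von Neumann's trace inequality.
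\end{abstract}

\section{Introduction}
Random matrices enter free probability through asymptotic freeness: the normalized trace of an alternating product of Haar unitary matrices and bounded traceless matrices tends to zero~\cite{voi,hp}. The signal in an Information-Plus-Noise matrix need not be bounded in operator norm. Ryan and Debbah~\cite{rd} therefore worked with the norms $\|A\|_p=\tr_n(|A|^p)^{1/p}$, where $\tr_n=\frac1n\Tr$. Consider
\begin{equation}\label{Tn}
 T_n=\tr_n\left(U^{m_1}D_1U^{m_2}D_2\cdots U^{m_l}D_l\right),
\end{equation}
with $U$ an $n\times n$ Haar unitary, $m_r$ nonzero integers and $D_r$ traceless. Theorem 3.1 of~\cite{rd} gives $E|T_n|^2=O(n^{-2})$ when the $D_r$ are bounded in $\|\cdot\|_{p_l}$ for some exponent $p_l$. Its proof uses H\"older's inequality with exponent $4l$. Theorem 3.2 of~\cite{rd} takes the $D_r$ to be polynomials of an independent random matrix, and states that $T_n\to0$ uniformly in the polynomials.

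We will determine how far these two statements can be pushed. To do so we compute the size of such traces for every choice of the matrices. Let $U_1,\dots,U_k$ be independent $n\times n$ Haar unitaries, let $D_1,\dots,D_k\in M_n(\C)$ be deterministic, and put
\begin{equation}\label{Z}
 Z=\Tr(V_1D_1V_2D_2\cdots V_kD_k),\qquad V_r=U_{\nu(r)}^{\varepsilon(r)},\quad \varepsilon(r)=\pm1 .
\end{equation}
The indices $\nu(r)$ may repeat, and $r$ is read modulo $k$. A position $r$ is {\em cancelling} if $\nu(r+1)=\nu(r)$ and $\varepsilon(r+1)=-\varepsilon(r)$. The word is {\em reduced} if $\Tr D_r=0$ at every cancelling position. Inserting identity matrices turns $nT_n$, and every word in theorem 3.1 of~\cite{rd}, into a reduced word. Write $s_1(D)\geq\dots\geq s_n(D)$ for the singular values of $D$, and $\|D\|=s_1(D)$. Our main result is this:

\begin{teo}\label{main}
Let $n\geq2$ and let the word \eqref{Z} be reduced. For $2\leq q\leq n$,
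\begin{equation}\label{small}
 \|Z\|_{L^q}\asymp \sqrt q\prod_{r=1}^k\|D_r\|_2+\prod_{r=1}^k\left(\|D_r\|_2+\sqrt{\frac qn}\,\|D_r\|\right).
\end{equation}
For $q=nm$ with $m\in\{1,\dots,n\}$,
\begin{equation}\label{large}
 \|Z\|_{L^q}\asymp \sum_{j\leq m}\prod_{r=1}^k s_j(D_r)+\sqrt q\prod_{r=1}^k\Big(\frac1n\sum_{j>m}s_j(D_r)^2\Big)^{1/2}.
\end{equation}
Here $\asymp$ means inequality in both directions, with constants depending only on $k$.
\end{teo}

Thus the singular vectors have no effect on the size of $Z$, and neither does the pattern in which unitaries are repeated or inverted. The case $m=n$ gives a deterministic statement,
\begin{equation}\label{vn}
 c_k\sum_{j=1}^n\prod_{r=1}^ks_j(D_r)\leq\max_{U_1,\dots,U_k}|Z|\leq\sum_{j=1}^n\prod_{r=1}^ks_j(D_r).
\end{equation}
The right inequality is von Neumann's, for several factors. The left one says that it can be attained up to a constant even if all the $V_r$ must equal $U$ or $U^{-1}$ for one matrix $U$. This absence of cancellation does not follow from general properties of polynomials on compact groups. It fails for the orthogonal group, where $\Tr(OD_1O^{-1}D_2)$ vanishes identically if $D_1$ is symmetric and $D_2$ is antisymmetric.

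For \eqref{Tn} with $l\geq2$ and $\|D_r\|_p\leq1$, $1\leq p\leq\infty$, we obtain four sharp thresholds (theorems~\ref{fixed} and~\ref{uniform}):
\begin{enumerate}
\item $E|T_n|^2=O(n^{-2})$ for all such matrices if and only if $p\geq2$. The best $p_l$ is therefore $2$, for every $l$.
\item $T_n\to0$ almost surely for all such matrices if and only if $p>2l/(l+2)$.
\item The convergence is uniform over $D_r=P_r(R_n)$, for every $R_n$ independent of $U$, if and only if $p>l$. Here the $P_r$ are polynomials in one variable.
\item If $R_n$ is required to be normal, the condition is $p>\max(\lfloor l/2\rfloor,(l+1)/3)$.
\end{enumerate}
Sufficiency in the first item is a short consequence of the Weingarten formula. Most of the work goes into high moments and lower bounds. We also show that, when $\|D_r\|_2=1$, all limit laws of $Z$ are Gaussian if and only if the second largest of the norms $\|D_r\|$ is $o(\sqrt n)$ (theorem~\ref{clt}).

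The closest earlier estimate that we know of is due to Meckes and Szarek~\cite{ms}. For traces of noncommutative polynomials of degree $d$, with deterministic matrices bounded in $\|\cdot\|_{2(d-1)}$, they bound the centered $L^q$-norm by $C\max(\sqrt q,(q/n)^{d/2})$. G\"otze and Sambale~\cite{gs} give upper bounds on Stiefel manifolds in terms of higher derivatives. Two-sided bounds for Gaussian chaos, in terms of tensor norms, are due to Lata{\l}a~\cite{lat}, and they suggest the shape of \eqref{small}. The splitting in \eqref{large} is modelled on Montgomery-Smith's result for Rademacher sums~\cite{mont}. Uniform asymptotic freeness over norm-bounded, nearly diagonal matrices is proved in~\cite{jk} by a net argument, which we also use. Gaussian fluctuations were obtained in~\cite{mss} for matrices with a limit distribution, and in~\cite{bcr} with one test matrix bounded only in $\|\cdot\|_2$ and the remaining factor bounded in every Schatten norm.

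Section~\ref{prelim} collects tools, including a bound for Haar integrals of degree up to $n$. Section~\ref{proofmain} reduces theorem~\ref{main} to four statements and then proves them. Section~\ref{exponents} treats the thresholds, and section~\ref{fluct} the Gaussian limits.

\section{Notation and preliminaries}\label{prelim}
Positive constants $c,C$ may change from line to line, and depend only on $k$ unless stated otherwise. We write $\|A\|_{\HS}=\sqrt n\|A\|_2$, $e_i$ for the standard basis vectors, and $E_{ij}=e_ie_j^*$. We will use the inequalities $s_{i+j-1}(A+B)\leq s_i(A)+s_j(B)$ and
\begin{equation}\label{horn}
 |\Tr(A_1\cdots A_k)|\leq\sum_j\prod_rs_j(A_r),
\end{equation}
see~\cite[section 3.3]{hj}.

Give a product of copies of $\mathcal U(n)$ the $\ell^2$-sum of the Hilbert--Schmidt metrics. Its Haar measure satisfies a logarithmic Sobolev inequality with constant $C/n$~\cite{mm}. Hence, by~\cite{as} and by Herbst's argument, every $L$-Lipschitz function $f$ satisfies
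\begin{align}
 \|f\|_{L^q}&\leq\|f\|_{L^2}+C\sqrt{q/n}\,\big\||\nabla f|\big\|_{L^q}\qquad(q\geq2),\label{AS}\\
 P(|f-Ef|>u)&\leq4\exp(-cnu^2/L^2).\label{conc}
\end{align}

The next facts are standard~\cite{ver}. For $\delta\leq1$, a subset of the unit ball of an $N$-dimensional real normed space has a $\delta$-net with at most $(3/\delta)^N$ points. We have $\|A\|\leq2\max|u^*Av|$, with $u,v$ running through $\frac14$-nets of the unit spheres. A {\em Gaussian} vector or matrix will mean one with independent standard complex Gaussian entries. The $L^q$-norm $\mu_q$ of one entry is of order $\sqrt q$. For a $d\times d$ Gaussian matrix $G$, the $L^q$-norm of $\|G\|$ is at most $C(\sqrt d+\sqrt q)$.

\begin{lem}\label{product}
Let $\mathcal V$ be a finite-dimensional space of real analytic complex-valued functions on a connected compact analytic manifold, which carries a probability measure of full support. There is a constant $C$, depending on these data and on $k$, such that
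\[
 \prod_{r=1}^k\sup|f_r|\leq C\int|f_1\cdots f_k|\qquad(f_1,\dots,f_k\in\mathcal V).
\]
\end{lem}
\begin{proof}
A product of nonzero analytic functions is nonzero. The integral is therefore positive and continuous on the compact set where all $\sup|f_r|=1$.
\end{proof}

At a cancelling position only off-diagonal entries of $D_r$ will be available to us. The next lemma shows that these suffice. Its first part is a weak form of a theorem of Stampfli~\cite{sta}. Put $\tilde s_j(D)=\min_{\lambda\in\C}s_j(D-\lambda I)$.

\begin{lem}\label{traceless}
Let $D\in M_n(\C)$, $n\geq2$.
\begin{enumerate}
\item There are orthonormal vectors $u,v$ with $|u^*Dv|\geq\tilde s_1(D)/3$.
\item If $\Tr D=0$ and $t\leq n/2$, then $\sum_{j\leq t}s_j(D)\leq6\sum_{j\leq t}\tilde s_j(D)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\delta$ be the maximum of $|u^*Dv|$ over orthonormal pairs. For a unit vector $v$ we have $|Dv-(v^*Dv)v|\leq\delta$. For unit vectors $v,w$ we can write $vv^*-ww^*=\beta(xy^*+yx^*)$ with $x,y$ orthonormal and $0\leq\beta\leq1$. Thus $|v^*Dv-w^*Dw|\leq2\delta$, and $\|D-(w^*Dw)I\|\leq3\delta$.

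For the second part, let $\lambda_j$ attain $\tilde s_j=\tilde s_j(D)$, and put $h=\lfloor n/2\rfloor$. For $j\leq h$,
\[
 |\lambda_j-\lambda_h|=s_{j+h-1}\big((D-\lambda_hI)-(D-\lambda_jI)\big)\leq\tilde s_h+\tilde s_j\leq2\tilde s_j .
\]
So $s_j(D-\lambda_hI)\leq3\tilde s_j$. Also $t|\lambda_h|=t|\tr_n(D-\lambda_hI)|\leq\sum_{j\leq t}s_j(D-\lambda_hI)$. Now sum the inequalities $s_j(D)\leq s_j(D-\lambda_hI)+|\lambda_h|$.
\end{proof}

\subsection{Haar integrals of high degree}
For a permutation $\gamma$ with $\#\gamma$ cycles, let $\Tr_\gamma(A_1,A_2,\dots)$ be the product over its cycles of the traces $\Tr(A_iA_{\gamma(i)}\cdots)$. Consider
\[
 T=\Tr_\gamma(V_1B_1,\dots,V_{2N}B_{2N}),\qquad N\leq n,
\]
where the $B_i$ are deterministic, each letter $V_i$ is some $U_\nu^{\pm1}$, and $U_\nu$ occurs as often as $U_\nu^{-1}$. Without the last condition $ET=0$. Call $\pi\in S_{2N}$ {\em admissible} if the letter $V_{\pi(i)}$ is inverse to $V_i$ for every $i$. The Weingarten formula~\cite{col} states that
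\begin{equation}\label{entries}
 E\prod_{t=1}^NU_{i_tj_t}\overline{U_{i'_tj'_t}}=\sum_{\sigma,\tau\in S_N}\Wg(\sigma^{-1}\tau,n)\prod_t\delta_{i_t,i'_{\sigma(t)}}\delta_{j_t,j'_{\tau(t)}}.
\end{equation}
When it is applied to $T$, each term identifies the row index of $V_i$ with the column index of $V_{\pi(i)}$, for an admissible $\pi$. Therefore
\begin{equation}\label{wein}
 ET=\sum_{\pi\text{ admissible}}w(\pi)\Tr_{\pi\gamma}(B_1,\dots,B_{2N}),\qquad w(\pi)=\prod_\nu\Wg(\pi_\nu^2,n),
\end{equation}
where $\pi^2_\nu$ is the restriction of $\pi^2$ to the positions of $U_\nu$. For fixed $N$ one has $w(\pi)=n^{-N}(1_{\pi^2=\mathrm{id}}+O(1/n))$.

We need a bound for $N$ as large as $n$. Bordenave and Collins~\cite{bc} compare Haar integrals with Gaussian integrals when $N$ is at most a fractional power of $n$. We use instead a matrix whose moments are given exactly by $|\Wg|$.

\begin{teo}\label{dom}
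Let $N\leq n$ and let $d$ be a positive integer. Suppose that $\|B_i\|\leq1$ and $\|B_i\|_{\HS}^2\leq d$ for all $i$, and that $|\Tr B_i|\leq d$ whenever $V_{\gamma(i)}$ is inverse to $V_i$. Then
\[
 |ET|\leq d^{\#\gamma}\,12^{4d}\,(4N/n)^N .
\]
\end{teo}
\begin{proof}
A cycle of $\pi\gamma$ of length at least two contributes a trace of modulus at most $d$, by the Cauchy--Schwarz inequality. So does a fixed point $i$, since then $V_{\gamma(i)}$ is inverse to $V_i$. Hence
\begin{equation}\label{abs}
 |ET|\leq\sum_\pi|w(\pi)|\,d^{\#(\pi\gamma)} .
\end{equation}

In the group algebra of $S_N$ one has $\Wg(\cdot,z)=\prod_{i=1}^N(z+J_i)^{-1}$ for $|z|\geq N$, where $J_i=\sum_{j<i}(j\ i)$~\cite{mn}. Expanding in powers of $1/z$ gives
\[
 |\Wg(\sigma,n)|=(-1)^N\Wg(\sigma,-n),\qquad\sum_\sigma|\Wg(\sigma,n)|=\frac1{n(n-1)\cdots(n-N+1)} .
\]
Let $S=AA^*$, with $A$ a $d\times(d+n)$ Gaussian matrix. The formula of Graczyk, Letac and Massam~\cite{glm}, see also~\cite[proposition 2.3]{cms}, states that for $N\leq n$
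\[
 E\Tr_\sigma(S^{-1},\dots,S^{-1})=(-1)^N\sum_\tau\Wg(\sigma\tau^{-1},-n)\,d^{\#\tau}.
\]
By unitary invariance, $E(S^{-1})^{\otimes N}$ lies in the span of the permutation operators on $(\C^d)^{\otimes N}$. It is thus determined by its traces against them, and so it equals $\sum_\sigma|\Wg(\sigma,n)|\,\sigma$.

Put $X=S^{-1/2}G$, with $G$ an independent $d\times d$ Gaussian matrix. Wick's formula, applied conditionally on $S$, shows that $X$ satisfies \eqref{entries} with $|\Wg|$ in place of $\Wg$. The right side of \eqref{abs} is therefore the expectation obtained from $T$ by replacing $U_\nu,U_\nu^{-1},B_i$ with $X_\nu,X_\nu^*,I_d$, where the $X_\nu$ are independent copies of $X$. By H\"older's inequality it is at most $d^{\#\gamma}E\|X\|^{2N}$.

The law of $X$ is invariant under unitary multiplication on both sides. So for unit vectors $u,v$,
\[
 E|u^*Xv|^{2N}=E|X_{11}|^{2N}=\binom nN^{-1}\leq(N/n)^N .
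\]
Summing over two $\frac14$-nets finishes the proof.
\end{proof}

\section{Proof of theorem~\ref{main}}\label{proofmain}
We state four intermediate results, deduce theorem~\ref{main} from them, and then prove them in turn. Throughout, the word is reduced and all $D_r$ are nonzero. We let $n_0$ be a sufficiently large constant depending on $k$, and put
\[
 a=\prod_r\|D_r\|_2,\quad \Lambda=\prod_r\|D_r\|,\quad b_q=\prod_r\Big(\|D_r\|_2+\sqrt{\tfrac qn}\|D_r\|\Big),\quad H_m=\sum_{j\leq m}\prod_rs_j(D_r).
\]

\begin{teo}\label{upper}
Let $n\geq n_0$ and $q\geq2$. Then $\|Z\|_{L^q}\leq C(\sqrt q\,a+\frac qn\Lambda)$. If $q\leq n$, then also $\|Z\|_{L^q}\leq C(\sqrt q\,a+b_q)$.
\end{teo}

For the lower bounds we first make $U_\nu$ and $U_\nu^{-1}$ into unrelated variables. Fix $1\leq d\leq n/2$, and let $g_\nu,h_\nu$ ($1\leq\nu\leq k$) be independent Haar unitaries. For a unitary $g$, let $g^+$ consist of its first $d$ columns and $g^-$ of the next $d$ columns. Define
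\[
 (L_r,K_r)=\begin{cases}(g_\nu^+,h_\nu^+)&\text{if }V_r=U_\nu,\\ (h_\nu^-,g_\nu^-)&\text{if }V_r=U_\nu^{-1},\end{cases}
 \qquad \tilde D_r=K_r^*D_rL_{r+1}\in M_d(\C).
\]
If $r$ is cancelling, $K_r$ and $L_{r+1}$ are the two blocks of the same unitary. Otherwise they come from different unitaries.

Put $\alpha(r)=(\nu(r),\varepsilon(r))$. For a family $Y=(Y_\alpha)$ of $d\times d$ matrices, indexed by the $2k$ pairs $(\nu,\pm1)$, let $\|Y\|=\max_\alpha\|Y_\alpha\|$, $\|Y\|_{\HS}^2=\sum_\alpha\|Y_\alpha\|_{\HS}^2$, and
\[
 F(Y)=\Tr\big(Y_{\alpha(1)}\tilde D_1\cdots Y_{\alpha(k)}\tilde D_k\big)=\Tr\prod_{r=1}^kL_rY_{\alpha(r)}K_r^*D_r .
\]
This is a holomorphic polynomial in $Y$, whose coefficients depend on $(g,h)$.

\begin{teo}\label{compress}
For $n\geq2$, $q\geq2$ and every deterministic $Y$, we have $\|F(Y)\|_{L^q}\leq\|Y\|^k\|Z\|_{L^q}$.
\end{teo}

Taking $Y$ Gaussian will give the first of the next two results. Taking $Y$ diagonal, with $(g,h)$ near a well chosen point, will give the second.

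\begin{teo}\label{lowerG}
Let $n\geq n_0$ and $q\geq2$. Then $\sqrt q\,a\leq C\|Z\|_{L^q}+\frac qn\Lambda$. If $q\leq n$, then also $\sqrt q\,a+b_q\leq C\|Z\|_{L^q}$.
\end{teo}

\begin{teo}\label{lowerH}
Let $n\geq n_0$ and $1\leq m\leq n$. Then $H_m\leq C\|Z\|_{L^{nm}}$.
\end{teo}

We now deduce theorem~\ref{main}. Let $n\geq n_0$. Formula \eqref{small} is contained in theorems~\ref{upper} and~\ref{lowerG}.

For \eqref{large}, let $D_r'$ be obtained from $D_r$ by setting its $m$ largest singular values to zero, and put $\eta_r=\|D_r'\|_2\leq s_m(D_r)$. Let $\lambda_r=\tr_nD_r'$ if $r$ is cancelling, and $\lambda_r=0$ otherwise. The matrices $D_r^\circ=D_r'-\lambda_rI$ define a reduced word, with associated quantities $Z^\circ,a^\circ,\Lambda^\circ$. We have $\|D_r^\circ\|\leq2s_m(D_r)$ and $\eta_r-|\lambda_r|\leq\|D_r^\circ\|_2\leq\eta_r$. Since $D_r$ is traceless at cancelling positions, $n|\lambda_r|\leq\sum_{j\leq m}s_j(D_r)$, and so
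\[
 n|\lambda_r|\prod_{r'\neq r}s_m(D_{r'})\leq H_m .
\]
Replace the $D_r$ by $D_r'$ one at a time. By \eqref{horn}, each step changes the trace by at most $H_m$. Then subtract the scalars one at a time, which costs at most $2^{k-1}H_m$ per step. Using $\sqrt q\leq n$ for the last estimate, we get
\[
 |Z-Z^\circ|\leq CH_m,\qquad m\Lambda^\circ\leq2^kH_m,\qquad 0\leq\sqrt q\Big(\prod_r\eta_r-a^\circ\Big)\leq kH_m .
\]
Theorem~\ref{upper} for $Z^\circ$ now gives $\|Z\|_{L^q}\leq C(H_m+\sqrt q\prod_r\eta_r)$. Theorem~\ref{lowerG} for $Z^\circ$ gives $\sqrt q\prod_r\eta_r\leq C(\|Z\|_{L^q}+H_m)$. Together with theorem~\ref{lowerH}, this proves \eqref{large}.

For $2\leq n<n_0$, both sides of \eqref{small} and \eqref{large} are continuous, and homogeneous in each $D_r$. By compactness it is enough to know that $Z$ does not vanish identically. Take $d=1$ and all $Y_\alpha=1$. Then $F=\prod_r\tilde D_r$. Each factor is a nonzero analytic function of $(g,h)$, by lemma~\ref{traceless} in the cancelling case. So $F\not\equiv0$, and theorem~\ref{compress} completes the proof.

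Theorem~\ref{main} and the bound $|Z|\leq H_n$ imply $\|Z\|_{L^{2q}}\leq C\|Z\|_{L^q}$ for all $q\geq2$, because $H_m/m$ and the $\eta_r$ are nonincreasing in $m$. The inequalities of Markov and Paley--Zygmund then give
\begin{equation}\label{tails}
 P\big(|Z|>e\|Z\|_{L^q}\big)\leq e^{-q},\qquad P\big(|Z|\geq\tfrac12\|Z\|_{L^q}\big)\geq e^{-Cq}\qquad(q\geq2).
\end{equation}

\subsection{The proof of theorem~\ref{upper}}
Put $\theta=\sqrt{q/n}$ and $M_r=D_rV_{r+1}D_{r+1}\cdots V_{r-1}D_{r-1}$, so that $Z=\Tr(V_rM_r)$. Normalize each $D_r$ in Hilbert--Schmidt norm, and apply theorem~\ref{dom} with $d=1$ to $Z\bar Z$ and to $\Tr(M_rM_r^*)$. This gives
\[
 E|Z|^2\leq Ca^2,\qquad E\|M_r\|_{\HS}^2\leq Cna^2 .
\]
(For $k=1$ the second bound is trivial.) Next,
\[
 |\nabla Z|\leq\sum_r\|M_r\|_{\HS},\qquad\big|\nabla\|M_r\|_{\HS}\big|\leq\sum\|M'\|\,\|M''\|,
\]
where the last sum is over the $k-1$ factorizations $M_r=M'V_iM''$. Two applications of \eqref{AS} yield
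\begin{equation}\label{twice}
 \|Z\|_{L^q}\leq C\sqrt q\,a+C\theta^2\max\big\|\,\|M'\|\,\big\|_{L^{2q}}\big\|\,\|M''\|\,\big\|_{L^{2q}} .
\end{equation}
Each $D_i$ occurs in exactly one of $M'$ and $M''$. Bounding it by its operator norm proves the first claim.

Let $q\leq n$, $d=\lceil q\rceil$ and $\beta_i=\max(\|D_i\|,\|D_i\|_{\HS}/\sqrt d)$. Let $M$ be $M'$ or $M''$, and suppose that it contains $t$ of the matrices $D_i$. We claim that
\begin{equation}\label{open}
 \big\|\,\|M\|\,\big\|_{L^{2d}}\leq C\theta^{t-1}\prod_{D_i\text{ in }M}\beta_i .
\end{equation}
We may assume that all $\beta_i=1$. If $t=1$ or $(t-1)d>n$, the claim follows from $\|M\|\leq1$. Otherwise apply theorem~\ref{dom} to $\Tr(MM^*)^d$, with $N=(t-1)d$. The matrices at its cancelling positions are either traceless, or of the form $D_iD_i^*$ or $D_i^*D_i$ with trace at most $d$. So $E\|M\|^{2d}\leq d\,12^{4d}(4kd/n)^{(t-1)d}$, which is \eqref{open}.

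The last term of \eqref{twice} is thus at most $C\theta^k\prod_i\beta_i\leq Cb_q$. \qed

\subsection{The proof of theorem~\ref{compress}}
Suppose first that all $Y_\alpha$ are unitary. For $|z|=1$ put
\[
 U_\nu(z)=g_\nu\big(zY_{\nu,1}\oplus z^{-1}Y_{\nu,-1}^*\oplus I_{n-2d}\big)h_\nu^* .
\]
For each $z$ these are independent Haar unitaries, so the corresponding trace $Z(z)$ has the law of $Z$. Whatever the sign $\varepsilon(r)$, the letter $V_r(z)$ equals $zL_rY_{\alpha(r)}K_r^*$ plus terms of degree $0$ and $-1$ in $z$. Hence
\[
 F(Y)=\frac1{2\pi}\int_0^{2\pi}e^{-ik\phi}Z(e^{i\phi})\,d\phi ,
\]
and Minkowski's inequality gives the claim.

In general we may assume $\|Y\|\leq1$. Fix singular value decompositions of the $Y_\alpha$. Then $F(Y)$ is a holomorphic polynomial in the singular values, so it is a Poisson average of its values with these replaced by numbers of modulus one. Thus $F(Y)$ is an average of $F$ over unitary families, for a measure which does not depend on $(g,h)$. Apply Minkowski's inequality again. \qed

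\subsection{The proof of theorem~\ref{lowerG}}
Take $d=\lfloor n/2\rfloor$.

{\em Step 1: the compressed matrices are large.} Let $P=K_rK_r^*$ and $P'=L_{r+1}L_{r+1}^*$. If $r$ is not cancelling, these projections are independent, and $E(PD_rP')=(d/n)^2D_r$. If $r$ is cancelling, the linear map $D\mapsto E(PDP')$ commutes with unitary conjugation, kills $I$, and has trace $d^2$. By Schur's lemma it multiplies traceless matrices by $d^2/(n^2-1)$.

In both cases Jensen's inequality gives $E\|\tilde D_r\|\geq\|D_r\|/9$ and $E\|\tilde D_r\|_{\HS}\geq\|D_r\|_{\HS}/9$. As functions of $(g,h)$, these two norms have Lipschitz constants at most $2\|D_r\|$ and $2\|D_r\|_{\HS}$. By \eqref{conc}, for $n\geq n_0$ the event
\[
 \Omega=\big\{\|\tilde D_r\|\geq\|D_r\|/10\text{ and }\|\tilde D_r\|_{\HS}\geq\|D_r\|_{\HS}/10\text{ for all }r\big\}
\]
has probability at least $\frac12$.

{\em Step 2: a Gaussian lower bound.} Let $\hat F$ be the symmetric $k$-linear form with $\hat F(Y,\dots,Y)=F(Y)$. Let $G^1,\dots,G^k$ be independent Gaussian families, and put $\Psi=\hat F(G^1,\dots,G^k)$. In this step $(g,h)$ is fixed. We show that for all $q\geq2$,
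\begin{equation}\label{gauss}
 \|\Psi\|_{L^q}\geq c\prod_r\big(\|\tilde D_r\|_{\HS}+\sqrt q\,\|\tilde D_r\|\big).
\end{equation}

The point is that $F$ factorizes on matrices of rank one. Let $\omega=(x_\alpha,y_\alpha)_\alpha$ consist of independent Gaussian vectors in $\C^d$, and put $\Xi(\omega)=(x_\alpha y_\alpha^T)_\alpha$. Then
\[
 F(\Xi(\omega))=\prod_rf_r(\omega),\qquad f_r(\omega)=y_{\alpha(r)}^T\tilde D_rx_{\alpha(r+1)} .
\]
Integrating over $y$ first,
\begin{equation}\label{g1}
 \|f_r\|_{L^q}=\mu_q\big\|\,|\tilde D_rx_{\alpha(r+1)}|\,\big\|_{L^q}\geq\mu_q\max\big(\|\tilde D_r\|_{\HS},\,\mu_q\|\tilde D_r\|\big).
\end{equation}

Let $\omega_1,\dots,\omega_k$ be independent copies of $\omega$. For $t$ in the unit sphere of $\C^k$, the vector $\omega(t)=\sum_it_i\omega_i$ has the law of $\omega$. Lemma~\ref{product}, for quadratic polynomials on this sphere, gives $\prod_r|f_r(\omega_r)|\leq C\int\prod_r|f_r(\omega(t))|\,dt$. Taking $L^q$-norms,
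\begin{equation}\label{g2}
 \prod_r\|f_r\|_{L^q}\leq C\|F(\Xi(\omega))\|_{L^q}.
\end{equation}

Now realize $\omega$ as $k^{-1/2}\sum_i\omega_i$. Given $\omega$, the differences $\omega_i-k^{-1/2}\omega$ have a joint law which is invariant under multiplication by a common phase. The conditional expectation of a holomorphic polynomial in the $\omega_i$ is therefore its value at $\omega_i=k^{-1/2}\omega$. In particular, that of $\hat F(\Xi(\omega_1),\dots,\Xi(\omega_k))$ is $k^{-k}F(\Xi(\omega))$. So
\begin{equation}\label{g3}
 \|F(\Xi(\omega))\|_{L^q}\leq k^k\|\hat F(\Xi(\omega_1),\dots,\Xi(\omega_k))\|_{L^q}.
\end{equation}

Finally, a linear form $\ell(Y)=\sum_\alpha\Tr(Y_\alpha M_\alpha^*)$ satisfies
\[
 \|\ell(\Xi(\omega))\|_{L^q}=\mu_q\Big\|\sum_\alpha|M_\alpha^*x_\alpha|^2\Big\|_{L^{q/2}}^{1/2}\leq\mu_q^2\|M\|_{\HS}=\mu_q\|\ell(G^1)\|_{L^q}.
\]
Applying this to one argument at a time, the right side of \eqref{g3} is at most $k^k\mu_q^k\|\Psi\|_{L^q}$. The factor $\mu_q^k$ cancels against the one from \eqref{g1}, and \eqref{gauss} follows.

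{\em Step 3: the term $b_q$.} Theorem~\ref{compress} and the polarization formula give $\|\hat F(Y^1,\dots,Y^k)\|_{L^q}\leq C\|Z\|_{L^q}\prod_i\|Y^i\|$ for deterministic $Y^i$. Integrating also over the $G^i$, as in the comparison of Gaussian and unitary series in~\cite{mp}, we obtain
\begin{equation}\label{transfer}
 \Big\|\frac{\Psi}{\prod_i\|G^i\|}\Big\|_{L^q}\leq C\|Z\|_{L^q},\qquad\|\Psi\|_{L^q}\leq C(n+q)^{k/2}\|Z\|_{L^q}.
\end{equation}
By \eqref{gauss} on $\Omega$, we have $\|\Psi\|_{L^q}\geq cn^{k/2}b_q$. So $\|Z\|_{L^q}\geq cb_q$ when $q\leq n$.

{\em Step 4: the term $\sqrt q\,a$.} If $\sqrt q\,\Lambda>na$, then $\sqrt q\,a<\frac qn\Lambda$. It therefore remains to prove $\|Z\|_{L^q}\geq c\sqrt q\,a$ under the assumption that
\begin{equation}\label{either}
 q\leq n\quad\text{or}\quad\sqrt q\,\Lambda\leq na .
\end{equation}
Write $\Psi=\ell(G^1)$ with $\ell$ as in step 2, where $M$ depends on $g,h,G^2,\dots,G^k$. For fixed $(g,h)\in\Omega$, \eqref{gauss} gives $E\|M\|_{\HS}^2=E|\Psi|^2\geq cn^ka^2$. Minkowski's inequality, applied in each Gaussian argument, gives $E\|M\|_{\HS}^4\leq E|\Psi|^4\leq2^k(E|\Psi|^2)^2$. By the Paley--Zygmund inequality there is an event of probability at least $c$ on which
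\[
 \|M\|_{\HS}\geq cn^{k/2}a,\qquad\|G^i\|\leq C\sqrt n\quad(2\leq i\leq k).
\]
On this event $\|M\|\leq Cn^{(k-1)/2}\Lambda$. So, under either alternative in \eqref{either}, the family $Y^0=2\sqrt q\,M/\|M\|_{\HS}$ satisfies $\|Y^0\|\leq C\sqrt n$.

For $C$ large, the set $\mathcal K=\{Y:\|Y\|\leq C\sqrt n,\ |\ell(Y)|\leq\|M\|_{\HS}\}$ has Gaussian measure at least $\frac12$. It is symmetric, so $Y^0+\mathcal K$ has measure at least $\frac12\exp(-\|Y^0\|_{\HS}^2)=\frac12e^{-4q}$. If $G^1\in Y^0+\mathcal K$, then $\|G^1\|\leq C\sqrt n$ and $|\Psi|\geq\sqrt q\|M\|_{\HS}$. Thus $|\Psi|/\prod_i\|G^i\|\geq c\sqrt q\,a$ with probability at least $ce^{-4q}$. The first inequality in \eqref{transfer} finishes the proof. \qed

\subsection{The proof of theorem~\ref{lowerH}}
Since $H_n\leq3H_{\lfloor n/2\rfloor}$, we may assume $m\leq n/2$. Put $t_i(r)=\tilde s_i(D_r)$ if $r$ is cancelling, and $t_i(r)=s_i(D_r)$ otherwise. All these sequences are nonincreasing in $i$. Lemma~\ref{traceless} and summation by parts, used for one factor at a time, give
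\begin{equation}\label{abel}
 H_m\leq6^k\sum_{i\leq m}\prod_rt_i(r).
\end{equation}

Let $\kappa=8k(2k+1)$, $d=\lceil m/\kappa\rceil$ and $i_j=\kappa(j-1)+1$. We construct the $j$th columns of the $4k$ matrices $g_\nu^\pm,h_\nu^\pm$ successively, for $j=1,\dots,d$.

Let $\mathcal E_j$ be the orthogonal complement of all earlier columns and of their images under all $D_r$ and $D_r^*$. Its codimension is at most $\kappa(j-1)/2\leq n/4$. Compressing a matrix to $\mathcal E_j$ changes it by a matrix of rank at most $i_j-1$. So the compression of $D_r-\lambda I$ has norm at least $s_{i_j}(D_r-\lambda I)$, for every $\lambda$. Using lemma~\ref{traceless} at cancelling positions, we find unit vectors $u_r,v_r\in\mathcal E_j$, orthogonal if $r$ is cancelling, with $|u_r^*D_rv_r|\geq t_{i_j}(r)/3$.

Choose a subspace of $\mathcal E_j$ of dimension $2k$ containing these vectors. For every $\nu$, let the $j$th columns of $(g_\nu^+,g_\nu^-)$, and those of $(h_\nu^+,h_\nu^-)$, range over the orthonormal pairs in this subspace. These choices form a connected compact manifold which depends only on $k$. On it, $(\tilde D_r)_{jj}$ is a quadratic polynomial in the real coordinates, and its modulus has supremum at least $t_{i_j}(r)/3$. By lemma~\ref{product}, some choice satisfies
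\[
 \prod_r|(\tilde D_r)_{jj}|\geq c\prod_rt_{i_j}(r).
\]
Make that choice and go on to $j+1$.

By the definition of the $\mathcal E_j$, the $2d$ columns chosen for each unitary are orthonormal, and every $\tilde D_r$ is diagonal. Take all $Y_\alpha$ equal to $\diag(z_1,\dots,z_d)$, with $|z_j|=1$ and $z_j^k\prod_r(\tilde D_r)_{jj}\geq0$. At the point constructed, \eqref{abel} gives
\[
 F(Y)\geq c\sum_{j\leq d}\prod_rt_{i_j}(r)\geq\frac c\kappa\sum_{i\leq m}\prod_rt_i(r)\geq c_0H_m .
\]

Keep $Y$ fixed, and move each $n\times2d$ isometry $(g_\nu^+,g_\nu^-)$, $(h_\nu^+,h_\nu^-)$ by at most $\delta$ in operator norm. Replace the $2k$ factors $L_r,K_r^*$ of $F(Y)$ one at a time. Each difference has rank at most $d\leq m$, so by \eqref{horn} the total change is at most $2k\delta H_m$. Choose $\delta=c_0/(4k)$.

The set of $n\times2d$ isometries is covered by $(3/\delta)^{4nd}$ balls of radius $\delta$, and all such balls have the same Haar measure. Hence $|F(Y)|\geq c_0H_m/2$ with probability at least $(\delta/3)^{8knd}\geq e^{-Cnm}$. Thus $\|F(Y)\|_{L^{nm}}\geq cH_m$, and theorem~\ref{compress} applies. \qed

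\section{Sharp Schatten exponents for asymptotic freeness}\label{exponents}
We return to \eqref{Tn}. Fix $l\geq2$, nonzero integers $m_1,\dots,m_l$, and $1\leq p\leq\infty$. Constants may now depend on these. Put
\[
 \B_p=\{D\in M_n(\C):\Tr D=0,\ \|D\|_p\leq1\}.
\]
The Haar unitaries for different $n$ may be coupled in any way.

\begin{teo}\label{fixed}
Let the suprema below be over deterministic $D_1,\dots,D_l\in\B_p$.
\begin{enumerate}
\item $\sup E|T_n|^2\asymp n^{-2+l(2/p-1)^+}$.
\item $T_n\to0$ almost surely for all deterministic sequences $D_r(n)\in\B_p$ if and only if $p>2l/(l+2)$.
\item Let $p>2l/(l+2)$. For every sufficiently small $\epsilon>0$ and all large $n$,
\[
 -\log\sup P(|T_n|>\epsilon)\asymp\begin{cases}n^{1+2/l-2/p}&\text{if }p\leq l,\\ n^2&\text{if }p>l,\end{cases}
\]
with constants depending also on $\epsilon$.
\end{enumerate}
\end{teo}

The speed in the last part jumps from $n$ to $n^2$ as $p$ passes $l$. The polynomials of an $n\times n$ matrix form a space of dimension at most $n$, so this jump bears on the uniformity in theorem 3.2 of~\cite{rd}. That statement needs a normalization, since $T_n$ is homogeneous in each polynomial. We use $\|\cdot\|_p$, and define
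\[
 \Delta_p(R_n)=\sup\big\{|T_n|:D_r=P_r(R_n)\in\B_p,\ P_1,\dots,P_l\in\C[x]\big\}.
\]

\begin{teo}\label{uniform}
Consider sequences of random matrices $R_n$ independent of $U$.
\begin{enumerate}
\item $\Delta_p(R_n)\to0$ almost surely for every such sequence if and only if $p>l$.
\item $\Delta_p(R_n)\to0$ almost surely for every such sequence of normal matrices if and only if $p>\max(\lfloor l/2\rfloor,(l+1)/3)$.
\end{enumerate}
When the condition on $p$ fails, convergence fails even in probability. The counterexamples $R_n$ are deterministic and bounded in operator norm, and $R_nR_n^*$ converges in distribution to a compactly supported measure.
\end{teo}

\subsection{The proof of theorem~\ref{fixed}}
Every $D\in\B_p$ satisfies $s_j(D)\leq(n/j)^{1/p}$ and $\|D\|_2\leq n^{(1/p-1/2)^+}$. We test with two elements of $\B_p$: a traceless unitary, and $D_*=\frac12n^{1/p}(E_{11}-E_{22})$. Formula \eqref{small} gives
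\begin{equation}\label{worst1}
 \sup\|nT_n\|_{L^q}\asymp\sqrt q+\big(\sqrt q\,n^{1/p-1/2}\big)^l\qquad(2\leq q\leq n),
\end{equation}
where the unitary accounts for the first term and $D_*$ for the second. The case $q=2$ is part 1. If $p\leq2l/(l+2)$ and all $D_r=D_*$, then $\|T_n\|_{L^2}\geq c$. By \eqref{tails}, $T_n$ then does not tend to zero in probability.

Let $2l/(l+2)<p\leq l$, and put $v=n^{1+2/l-2/p}\leq n$. For $q=\delta v$, the right side of \eqref{worst1} is $\sqrt{\delta v}+\delta^{l/2}n$. Use the first inequality of \eqref{tails} with $\delta$ small, and the second with $\delta=1$. This proves part 3 in this range.

For $p>l$, formula \eqref{large} gives
\begin{equation}\label{worst2}
 \sup\|T_n\|_{L^{nm}}\leq C\big((m/n)^{1-l/p}+(m/n)^{1/2}\big).
\end{equation}
Taking $m=\lfloor\delta n\rfloor$ bounds the probability from above. For traceless unitaries $\|T_n\|_{L^{n^2}}\geq c$, which bounds it from below. This proves part 3, and the Borel--Cantelli lemma gives the rest of part 2. \qed

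\subsection{The proof of the first part of theorem~\ref{uniform}}
Let $p>l$ and condition on $R_n$. The polynomials of $R_n$ which lie in $\B_p$ form the unit ball of a complex normed space of dimension at most $n$. This ball has a $\frac1{2l}$-net with at most $(6l)^{2n}$ points. By multilinearity, $\Delta_p(R_n)$ is at most twice the maximum of $|T_n|$ over $l$-tuples from the net. So \eqref{worst2} with $m=1$ gives
\[
 \|\Delta_p(R_n)\|_{L^n}\leq C\big(n^{l/p-1}+n^{-1/2}\big).
\]
Markov's inequality and the Borel--Cantelli lemma prove convergence.

For the converse, take
\[
 R_n=ve_1^*+\Theta,\qquad v=n^{-1/2}(0,1,\dots,1)^T,\qquad\Theta=n^{-4}\diag(0,1,\dots,n-1).
\]
Then $\|R_n\|\leq2$, and $R_nR_n^*$ converges in distribution to the point mass at $0$. Since $e_1^*R_n=0$, every polynomial $Q$ satisfies $Q(R_n)R_n=Q(\Theta)R_n$. Given a unit vector $x\perp e_1$, interpolate so that $Q(\Theta)=\sqrt n\diag(x)$. Then $\|Q(R_n)R_n-xe_1^*\|\leq n^{-5/2}$. After subtracting the normalized trace and rescaling, we obtain a polynomial of $R_n$ in $\B_p$ of the form
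\[
 \tfrac12n^{1/p}(xe_1^*+A),\qquad\|A\|\leq2n^{-5/2}.
\]
Use this for $D_r$, with $x$ the normalized projection of $U^{-m_r}e_1$ onto $e_1^\perp$. Then
\[
 T_n=2^{-l}n^{l/p-1}\Big(\prod_r\big(1-|(U^{m_r})_{11}|^2\big)^{1/2}+o(1)\Big).
\]
We have $EU^{m_r}=0$, so $(U^{m_r})_{11}\to0$ almost surely by \eqref{conc}. For $p\leq l$ this gives $\liminf\Delta_p(R_n)\geq2^{-l}$ almost surely. \qed

\subsection{The proof of the second part of theorem~\ref{uniform}}
{\em Sufficiency.} By independence and conjugation invariance we may take $R_n$ diagonal. We will bound $T_n$ over all diagonal matrices in $\B_p$.

Almost surely, for large $n$, all $r$, all integers $0\leq j\leq\log_2n$ and all diagonal projections $P,Q$ of rank at most $t=n2^{-j}$,
\begin{equation}\label{rip}
 \|PU^{m_r}Q\|\leq C\sqrt{(j+1)2^{-j}}.
\end{equation}
This is the usual bound on submatrices. The supports of $P,Q$, and points $u,v$ from $\frac14$-nets of the unit spheres of their ranges, can be chosen in at most $e^{Ct(j+1)}$ ways. Apply \eqref{conc} to each $u^*U^{m_r}v$. Since $t(j+1)\geq\log_2n$, the failure probabilities are summable if the constant in \eqref{rip} is large.

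Let $D$ be diagonal with $\|D\|_p\leq1$, not necessarily traceless. We may assume $p<\infty$. Write $D=\sum_{j\geq0}D^{(j)}$. Here $D^{(0)}$ keeps the entries of modulus at most $2^{1/p}$, and for $j\geq1$, $D^{(j)}$ keeps those with modulus in $(2^{j/p},2^{(j+1)/p}]$. The rank of $D^{(j)}$ is at most $n2^{-j}$.

Expand $T_n$ accordingly. By \eqref{rip}, the term with indices $j_1,\dots,j_l$ and $J=\max_rj_r$ has modulus at most $C(J+1)^{l/2}2^{\xi}$, where
\[
 \xi=-J+\frac1p\sum_rj_r-\frac12\sum_r\min(j_r,j_{r+1})=\sum_{i=1}^J\Big(-1+\frac{|I_i|}p-\frac{e(I_i)}2\Big).
\]
Here $I_i=\{r:j_r\geq i\}$, and $e(I)$ counts the $r$ modulo $l$ with $r,r+1\in I$. Each summand is negative. If $|I|\leq l/2$, this is because $p>\lfloor l/2\rfloor$. If $|I|\geq(l+1)/2$, then $e(I)\geq2|I|-l$, and
\[
 \frac{|I|}{1+e(I)/2}\leq\frac{|I|}{1+|I|-l/2}\leq\frac{l+1}3<p .
\]
Thus $\xi\leq-cJ$. It follows that $|T_n|\leq C\prod_r\|D_r\|_p$ for all diagonal matrices. It also follows that discarding all $D_r^{(j)}$ with $j>K$ changes $T_n$ by an amount which tends to zero as $K\to\infty$, uniformly in the matrices and in large $n$.

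If $D_r\in\B_p$, the truncated matrix has normalized trace of modulus at most $2^{-K(1-1/p)}$, and $p>1$. So centering the truncated matrices also changes $T_n$ by a uniformly small amount. For fixed $K$, the centered truncations are bounded in operator norm. Every diagonal matrix is a polynomial of $\diag(1/n,2/n,\dots,1)$. The first part of the theorem, with $p=\infty$, therefore shows that the remaining trace tends to zero uniformly. Now let $K\to\infty$.

{\em Necessity.} Take $R_n=\diag(1/n,2/n,\dots,1)$, so that all diagonal matrices are available. For $l=2$ the condition fails only when $p=1$, and the diagonal matrix $D_*$ from the proof of theorem~\ref{fixed} gives a counterexample.

Let $l\geq3$ and $n'=2\lfloor n/4\rfloor$. Let $P$ project onto the coordinates $2,\dots,n'+1$, and put $B=P-\frac{n'}{n-n'}(I-P)$. This is a traceless contraction, and $\|B-(2P-I)\|\to0$. Let $M$ be $U^{m_{r+1}}$ or $U^{m_{r+1}}BU^{m_{r+2}}$. We claim that with probability tending to one there is a traceless diagonal contraction $A$ with
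\begin{equation}\label{link}
 e_1^*U^{m_r}AMe_1\geq c .
\end{equation}

Put $x=U^{-m_r}e_1$, $y=Me_1$ and $w_j=\bar x_jy_j$. Choose $A_{2j,2j}=-A_{2j+1,2j+1}$ of modulus one for $1\leq j\leq n'/2$, and the other entries zero. With suitable phases, the left side of \eqref{link} becomes
\[
 f=\sum_{j=1}^{n'/2}|w_{2j}-w_{2j+1}| .
\]
This is a $C$-Lipschitz function of $U$. By \eqref{conc} it is enough to prove $Ef\geq c$.

The matrix $M$ is within $o(1)$ of a unitary. Also
\[
 y^*By=\Tr\big(M^*BM(E_{11}-I/n)\big)+\tr_n(BMM^*).
\]
The first term is a reduced word, with $L^2$-norm $O(n^{-1/2})$, and the second is $o(1)$. So $|Py|^2\to\frac12$ in probability. In the same way $|Px|^2\to\frac12$.

Conjugate $U$ by an independent Haar unitary $V$ on the range of $P$, extended by the identity. This preserves the law of $U$, and replaces $(x,y)$ by $(Vx,Vy)$. Then $w_2-w_3$ becomes
\[
 \Tr\big(V^{-1}(E_{22}-E_{33})V\,(Py)(Px)^*\big).
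\]
Center the last matrix in $M_{n'}(\C)$. This does not change the trace, and leaves a Hilbert--Schmidt norm of at least $|Px||Py|/2$. By \eqref{small} and \eqref{tails} in dimension $n'$, we get $E|w_2-w_3|\geq c/n$. The other pairs are the same, and \eqref{link} follows.

If $l\geq4$, put $t=\lfloor l/2\rfloor$, and take $D_r=\frac12n^{1/p}(E_{11}-I/n)\in\B_p$ for $r=2,4,\dots,2t$. If $l$ is odd, take also $D_1=B$. Since $t\geq2$, omitting the terms $I/n$ changes $nT_n$ by $O(n^{t/p-1})$. Once they are omitted, the trace is $2^{-t}n^{t/p}$ times a product of $t$ expressions of the form \eqref{link}, each with its own matrix $A$. So $\Delta_p(R_n)\geq cn^{t/p-1}$ with probability tending to one. This excludes $p\leq\lfloor l/2\rfloor$, which is the threshold for $l\geq4$.

If $l=3$, use $\frac12n^{1/p}(E_{11}-I/n)$ for $D_2$ and $D_3$, and take $D_1=A$ from \eqref{link}. Then
\[
 nT_n=\tfrac14n^{2/p}\big((e_1^*U^{m_1}AU^{m_2}e_1)(U^{m_3})_{11}+O(1/n)\big).
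\]
By \eqref{small} and \eqref{tails}, $|(U^{m_3})_{11}|\geq cn^{-1/2}$ with probability at least $c$. So $\Delta_p(R_n)\geq cn^{2/p-3/2}$ with probability bounded away from zero. This excludes $p\leq4/3$. \qed

\section{Using the lower bound to characterize Gaussian fluctuations}\label{fluct}
The second term of \eqref{small} grows at least linearly in $q$ as soon as two of the matrices have operator norm comparable to their Hilbert--Schmidt norm. This is the only obstruction to a central limit theorem. Gaussian laws on $\C=\mathbb R^2$ are allowed to be degenerate.

\begin{teo}\label{clt}
Fix $k\geq2$ and the letters in \eqref{Z}. For each $n$ let $Z_n$ be the trace of a reduced word with these letters, and with $\|D_r(n)\|_2=1$ for all $r$. Then $(Z_n)$ is tight and $E|Z_n|^2\asymp1$. All subsequential limit laws of $Z_n$ are Gaussian if and only if the second largest of $\|D_1(n)\|,\dots,\|D_k(n)\|$ is $o(\sqrt n)$.
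\end{teo}
\begin{proof}
Since $\|D_r\|\leq\sqrt n$, formula \eqref{small} gives $c\leq\|Z_n\|_{L^q}\leq Cq^{k/2}$ for $2\leq q\leq n$. So the sequence is tight, and all moments converge along any subsequence which converges in law.

Suppose that two of the norms are at least $\delta\sqrt n$ along a subsequence. By \eqref{small}, any limit law along it has $L^q$-norm at least $c\delta^2q$ for every $q\geq2$. It is therefore not Gaussian.

Conversely, after passing to a subsequence and rotating the word, assume that $\|D_r\|=o(\sqrt n)$ for $r\neq k$. Apply \eqref{wein} to $T=Z_n^u\bar Z_n^v$, which is a product of traces of reduced words. Each trace has one {\em exceptional} position, carrying $D_k$ or $D_k^*$.

A term vanishes if $\pi\gamma$ has a fixed point. Otherwise $|\Tr_{\pi\gamma}(B)|\leq\prod_i\|B_i\|_{\HS}=n^N$. So, up to $o(1)$, $ET$ is the sum of $n^{-N}\Tr_{\pi\gamma}(B)$ over admissible involutions $\pi$. This is also true when there is no admissible $\pi$, as both are then zero.

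If a non-exceptional $B_i$ lies in a cycle of $\pi\gamma$ of length at least three, we can bound it by its operator norm, and the term is $o(1)$. In the remaining terms $(\pi\gamma)^2(i)=i$ for every non-exceptional $i$, that is,
\[
 \pi(\gamma(i))=\gamma^{-1}(\pi(i)).
\]
This holds at $k-1$ consecutive positions of each trace. So $\pi$ maps the $k$ letters of a trace onto those of a single trace, reversing the cyclic order.

The two traces are different. Otherwise $\pi$ would act on one trace as a reflection $i\mapsto i_0-i$ modulo $k$. One of the congruences $2i=i_0$ and $2i+1=i_0$ is solvable. The first gives a fixed point of $\pi$, which is impossible, and the second gives a fixed point of $\pi\gamma$.

Hence, up to $o(1)$, we may sum over just the involutions which match the $u+v$ traces in pairs. For a given matching the sum factorizes. By the case $u+v=2$, each factor equals $EZ_n^2$, $E|Z_n|^2$ or $E\bar Z_n^2$, up to $o(1)$. The moments of every limit law therefore satisfy Wick's formula, and the law is a centered Gaussian.
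\end{proof}

\section{Further work}
The constants in theorem~\ref{main} come partly from compactness, and we have not determined how they depend on $k$. The best constant in \eqref{vn} would be of interest. For Haar orthogonal matrices, the example in the introduction shows that a corresponding formula must take account of transposes as well as singular values. Finally, theorem~\ref{uniform} gives the worst case over all $R_n$ and over all normal $R_n$. It remains to express the critical exponent of a given sequence $R_n$ in terms of the algebras that it generates.

\end{document}
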